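\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Sum}{\textsc{Sum}}
\newcommand{\Select}{\textsc{Select}}
\DeclareMathOperator{\SD}{SD}
\DeclareMathOperator{\Sim}{Sim}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\E}{\mathbb{E}}
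\newcommand{\boxfig}[4]{\begin{figure}[htbp]\centering
\fbox{\begin{minipage}{0.88\textwidth}\begin{center}\textbf{#1}\end{center}\small #4\end{minipage}}
\caption{#2}\label{#3}\end{figure}}

\title{On the Cryptographic Power of Differentially Private Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shuffle was proposed as a modest piece of infrastructure for distributed differential privacy. It turned out to give key agreement [Ishai et al.\ FOCS 2006] and, with an honest majority, general secure computation in two rounds [Beimel et al.\ TCC 2020]. We ask whether a channel that offers the accuracy of a trusted curator must have such power. We consider ideal $n$-party channels that publish an output and may leak more to an eavesdropper, where $(\eps,\delta)$-differential privacy is required of the output and the leakage together.

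The answer is negative. We construct \emph{keyless} channels: however many calls and rounds of public discussion are used, no party can agree with the others on one information-theoretically secret bit. One keyless channel outputs exactly the Gaussian mechanism, at a constant-factor cost in noise. Another outputs exactly the exponential mechanism with additive scores, at a cost of a factor $O(\log(1/\delta))$ in error. The second channel is universal for statistical tasks. Given any $(1,O(\alpha^2/k))$-differentially private algorithm on $k$ i.i.d.\ samples from a finite domain $\calX$, a protocol over this channel reproduces its output distribution within statistical distance $\alpha$. It uses $\mathrm{poly}(k,\log|\calX|,1/\alpha,1/\eps,\log(1/\delta))$ parties and is private against all coalitions, but it is not computationally efficient.

We prove two converses, for $\eps\le 1$ and polynomially small $\delta$. First, for $g=\Omega(1/\eps^2)$, counting with error below a small multiple of $\sqrt g/\eps$ lets two groups of total size $g$ agree on a key. This is tight up to a factor $O(\sqrt{\log(1/\delta)})$. Second, there is a task that a curator solves with $O(1)$ samples for which every private protocol with at most $(\log_2|\calX|)/64$ parties yields key agreement. Hence universality without key agreement requires polynomial dependence on $\log|\calX|$.
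\end{abstract}

\noindent\textbf{Keywords:} Differential privacy, Shuffle model, Key agreement

\section{Introduction}

Parties that communicate only over a public channel pay a high price for differential privacy. Counting $n$ bits incurs error $\Omega(\sqrt n)$~\cite{BNO08,CSS12}, and learning is tied to the statistical query model~\cite{KLNRS11}. A trusted curator has neither limitation. The shuffle model~\cite{Bittau17,CSUZZ19,EFMRTT19} tries to close this gap with a simple channel, one that only hides who sent which message.

This channel is much stronger than it looks. Ishai, Kushilevitz, Ostrovsky, and Sahai~\cite{IKOS06} showed that it lets any two parties agree on a secret key. Beimel, Haitner, Nissim, and Stemmer~\cite{BHNS20} showed that it carries a secret message in one round. They deduced that, with a semi-honest minority of corrupted parties, two rounds suffice for securely computing any finite functionality. Thus the interactive shuffle model matches the curator, and it does so by providing general-purpose cryptography.

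Results on two-party differential privacy point in the same direction. Nontrivial accuracy for XOR~\cite{HNOSS18,HMSS19} or for the inner product~\cite{HMST22} implies key agreement, and in some cases oblivious transfer. One may therefore suspect that the power of the shuffle is unavoidable:
\begin{quote}
\emph{Must a channel that gives $n$ parties the accuracy of a curator also let them exchange secrets?}
\end{quote}

\subsection{Our results}

We show that it need not, even if the channel is to support every statistical task that a private curator can solve over a finite domain. Throughout, parties are semi-honest and security is information-theoretic. In this overview $\eps\le1$ and $L=\ln(1/\delta)$.

\medskip\noindent\textbf{Channels with leakage.}
A channel takes one message from each party and publishes an output. It may also give the eavesdropper some leakage that the parties do not receive. Privacy must hold for everything the eavesdropper sees. This models a service that is specified by a lower bound on its accuracy and an upper bound on what it reveals. Without leakage the question has an easy positive answer for finite channels (Proposition~\ref{prop:noleak}).

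In Section~\ref{sec:keyless} we define \emph{keyless} channels. After any protocol over such channels, the eavesdropper can pick any party and sample a copy of its view that has exactly the right joint distribution with the views of all the others. So these channels give neither key agreement nor the shuffle.

\smallskip\noindent\textbf{Keyless summation and selection.}
In Section~\ref{sec:sum} we give a keyless channel whose output is the Gaussian mechanism. It needs only $\sqrt{11}$ times the curator's noise for the same privacy. In Section~\ref{sec:select} we give our main construction, a keyless channel whose output is the exponential mechanism~\cite{MT07} with additive scores. It selects from a set $\calY$ with expected error $O(L\log|\calY|/\eps)$. Over $L$ or more adaptive calls, its error bound is within a constant factor of the one a curator obtains from advanced composition. In particular, parities on $d$ bits can be agnostically learned to constant error with $O(dL/\eps)$ parties.

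The difficulty is that one private leakage has to serve all $n$ parties. For each party there is a public conversation between that party and the rest that produces the output. Leaking all $n$ conversations would ruin privacy. For selection, we leak a geometric number of further samples of the mechanism, along with randomized responses about them. From these the eavesdropper can sample any one of the $n$ conversations exactly.

\smallskip\noindent\textbf{A keyless channel is universal for statistical tasks.}
Let $\calA$ be any $(1,\alpha^2/(1024k))$-differentially private algorithm on $k$ samples from a finite domain $\calX$. In Section~\ref{sec:universal} we construct a protocol over the selection channel with
\[
n=O\!\left(\frac{k^4\,\log^{3/2}|\calX|\cdot L}{\alpha^4\,\eps}\right)
\]
parties. For every distribution $\calD$, its output on i.i.d.\ inputs from $\calD$ is within statistical distance $\alpha$ of $\calA(\calD^k)$. It is $(\eps,\delta)$-differentially private on worst-case inputs, against coalitions of any size. Its time and communication may be exponential.

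\smallskip\noindent\textbf{When privacy does imply key agreement.}
In Section~\ref{sec:converse} we show that two features of these results are necessary. The first is that each party supplies only its own message. Our channels can be made keyless for groups of $g$ parties that act as one, and the counting error then becomes $O(\sqrt{gL}/\eps)$. Conversely, for $g=\Omega(1/\eps^2)$ and $\delta\le\eps/(40\sqrt g)$, any channel with counting error $\sqrt g/(160\eps)$ gives a key to two groups of total size $g$.

The second is the dependence on the domain. We give a task of constant sample complexity for which every private protocol with $n\le(\log_2|\calX|)/64$ and $\delta\le 10^{-7}n^{-8}$ lets two individual parties agree on a key. For constant $k,\alpha,\eps$ and polynomially small $\delta$, the price of avoiding key agreement thus lies between $\Omega(\log|\calX|)$ and $\tilde O(\log^{3/2}|\calX|)$ parties. We leave the exact exponent open, as well as constructions with $\delta=0$.

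\subsection{Other related work}

Haitner, Mazor, Silbak, and Tsfadia~\cite{HMST22} obtain key agreement from accurate private inner product, in both the computational and the information-theoretic setting. Each of their two parties holds many records. Our converse for groups is in the same spirit, while our constructions show that the picture changes when each party holds one record. Our channels are ideal functionalities, and we do not claim that they can be implemented without trust or cryptography.

Bitansky, Erabelli, Garg, and Ishai~\cite{BEGI25} showed that one round of shuffling is already universal against an analyzer that colludes with no party. Private selection needs a number of parties polynomial in the number of candidates for robust one-round shuffle protocols~\cite{CU21}, and also for adaptive Gaussian aggregation with compositional privacy accounting~\cite{AFNNTZ26}. The latter bound explains why selection needs its own construction. Channels that give the adversary a better view than the honest parties appear in work on unfair noisy channels~\cite{DKS99} and differentially oblivious shuffling~\cite{GKLX22}.

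The way we rule out key agreement comes from information theory. Maurer and Wolf~\cite{MW99} observed that no key exists if the eavesdropper can degrade her view until the parties are conditionally independent. Ac\'in, Cirac, and Masanes~\cite{ACM04} applied this separately to different partitions of the parties to exhibit multipartite bound information. Our contribution is that such degradations can be arranged for all parties at once, from a differentially private leakage, at nearly the curator's accuracy. The step from selection to universality builds on private multiplicative weights~\cite{HR10,HLM12}, the tests of Yatracos~\cite{Yat85}, and the connection between privacy and perfect generalization~\cite{BGH23}.

\section{Preliminaries}

Random variables take values in standard Borel spaces, and entropies are in nats. Unless stated otherwise, $0<\eps\le1$, $0<\delta\le1/e$, and $L=\ln(1/\delta)$.

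\subsection{The communication model}

\begin{definition}[Channel]
A \emph{channel} for parties $P_1,\dots,P_n$ is a stateless randomized map from a vector of messages $(m_1,\dots,m_n)$ to a pair $(s,z)$. The \emph{output} $s$ is public. The \emph{leakage} $z$ goes only to the eavesdropper.
\end{definition}

In a \emph{protocol} over a collection of channels, every party has an input and independent private coins. In each step, either one party makes a public announcement, or the parties call a channel, with $P_i$ supplying $m_i$. The \emph{transcript} consists of the announcements and the channel outputs. It determines the next step, and the protocol halts with probability $1$. The protocol's output is a randomized function of the transcript, which we may assume is announced by $P_1$.

A party's view consists of its input, its coins, and the transcript. The eavesdropper's view consists of the transcript and all the leakage. A \emph{group} is a set of parties run by a single entity.

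\begin{definition}[Key agreement]
Disjoint groups $A,B$ \emph{can agree on a key} over a collection of channels if for every $\xi>0$ there is a protocol without inputs, in which the other parties may help, with the following property. The groups compute bits $\kappa_A,\kappa_B$ from their views, $\Pr[\kappa_A=\kappa_B]\ge1-\xi$, and no eavesdropper guesses either bit with probability more than $1/2+\xi$.
\end{definition}

\begin{theorem}[\cite{Mau93,AC93}]\label{thm:wiretap}
Suppose a protocol gives finitely valued random variables $U$ to $A$ and $V$ to $B$, and let $W$ be the eavesdropper's view. If $I(U;V)>I(U;W)$, then $A$ and $B$ can agree on a key.\footnote{The groups repeat the protocol, $A$ announces a hash of its values from which $B$ recovers them, and a second hash is the key. The analysis uses $W$ only through the law of large numbers for $-\ln\Pr[U\mid W]$, so $W$ need not be finite.}
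\end{theorem}

\subsection{Differential privacy}

We write $Q\approx_{\eps,\delta}Q'$ if $Q(E)\le e^\eps Q'(E)+\delta$ and $Q'(E)\le e^\eps Q(E)+\delta$ for every event $E$. This relation is preserved under mixtures. Two vectors are \emph{neighbors} if they differ in at most one entry.

\begin{definition}[\cite{DMNS06,DKMMN06,BNO08}]
An algorithm is \emph{$(\eps,\delta)$-differentially private} if its output distributions on any two neighbors satisfy $\approx_{\eps,\delta}$. For a channel we require this of the pair $(s,z)$. For a protocol we require it, whenever only the input of $P_i$ changes, of the joint view of the eavesdropper and all parties other than $P_i$.
\end{definition}

Let $D_\lambda(Q\|Q')=\frac1{\lambda-1}\ln\int q^\lambda (q')^{1-\lambda}$ denote the R\'enyi divergence of order $\lambda>1$.

\begin{fact}[\cite{BS16,Mir17}]\label{fact:renyi}
If $Q\approx_{\theta,0}Q'$ then $D_\lambda(Q\|Q')\le\lambda\theta^2/2$. Also, $D_\lambda(\calN(v,\sigma^2I)\|\calN(0,\sigma^2I))=\lambda\|v\|^2/(2\sigma^2)$. Bounds on $D_\lambda$ add under adaptive composition. If $D_\lambda\le\rho$ in both directions, then $Q\approx_{\rho+L/(\lambda-1),\delta}Q'$.
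\end{fact}

In particular, for $(\eps,\delta)$-differential privacy it suffices that on all neighbors
\begin{equation}\label{eq:renyi}
D_{\lambda^*}\le\eps/2,\qquad\text{where }\lambda^*=1+2L/\eps\le3L/\eps.
\end{equation}

\subsection{Distances between distributions}

We use the statistical distance $\SD$ and the Hellinger metric $h(Q,Q')=\|\sqrt q-\sqrt{q'}\|_2$. They satisfy $\SD\le h$ and $h^2\le2\SD$. If $U$ is a uniform bit and $W$ has distribution $Q_u$ given $U=u$, we have the standard bounds
\begin{equation}\label{eq:info}
\tfrac12\SD(Q_0,Q_1)^2\;\le\; I(U;W)\;\le\;\min\left\{h(Q_0,Q_1)^2,\ \SD(Q_0,Q_1)\ln2\right\}.
\end{equation}
The next two lemmas are forms of privacy amplification by sub-sampling. They are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:mix}
If $Q'\approx_{\eps,\delta}Q$ and $\beta\in[0,1]$, then $h\big((1-\beta)Q+\beta Q',\,Q\big)^2\le6\beta^2\eps^2+4\beta\delta$.
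\end{lemma}

\begin{lemma}\label{lem:indep}
Let $X=(X_1,\dots,X_m)$ have independent, finitely valued entries, and let $M(x)$ be a distribution for each value $x$. Suppose that for every $i$ and $x$ we can write $M(x)=(1-\beta)Q+\beta Q'$, where $Q$ does not depend on $x_i$ and $Q'\approx_{\eps,\delta}Q$. Then the average $\bar M=\E_XM(X)$ satisfies
\[
\E_X\SD(M(X),\bar M)\le\sqrt{12m\beta^2\eps^2+8m\beta\delta}.
\]
\end{lemma}

\section{Keyless Channels for Summation and Selection}

\subsection{Keyless channels}\label{sec:keyless}

A channel is keyless if, for every party, the eavesdropper can explain each call as a public conversation between that party and the rest. We give the definition for groups.

\begin{definition}\label{def:keyless}
A channel is \emph{$g$-keyless} if for every set $A$ of at most $g$ parties there are
\begin{enumerate}
\item a two-party protocol $\Gamma_A$ that uses only announcements and whose output is a function of its transcript, in which Alice holds $(m_i)_{i\in A}$ and Bob holds $(m_i)_{i\notin A}$, and
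\item a randomized map $\Sim_A$,
\end{enumerate}
such that for every $(m_1,\dots,m_n)$, the pair $(s,\Sim_A(s,z))$ is distributed exactly as the output and the transcript of $\Gamma_A$. \emph{Keyless} means $1$-keyless.
\end{definition}

\begin{theorem}\label{thm:nokey}
Let $\Pi$ be a protocol over $g$-keyless channels. Let $A$ be a set of at most $g$ parties and let $B$ be its complement; each may be run as a group. Fix an input distribution under which the inputs of $A$ and $B$ are independent, and let $V_A,V_B$ be their views. Then the eavesdropper can sample $V_A'$ such that $(V'_A,V_B)$ is distributed exactly as $(V_A,V_B)$. Consequently, $A$ cannot agree on a key with any group disjoint from it.
\end{theorem}

\begin{proof}
The eavesdropper applies $\Sim_A$ to each call, with fresh coins, and inserts the results into the transcript. Denote the extended transcript by $\tau$. Let $\Pi'$ be the two-party protocol in which Alice runs $A$, Bob runs $B$, and each call is replaced by $\Gamma_A$. The parties of $\Pi$ never see the leakage. So by Definition~\ref{def:keyless} and induction on the steps, $(V_A,V_B,\tau)$ has the same distribution in $\Pi$ as in $\Pi'$, where $\tau$ is the full transcript.

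In $\Pi'$ the inputs and coins of Alice are initially independent of those of Bob. Each announcement is a function of one side's input and coins and of the earlier announcements, so conditioning on it preserves independence. Hence $V_A$ and $V_B$ are independent given $\tau$. The eavesdropper discards everything but $\tau$ and samples $V'_A$ from the conditional distribution of $V_A$ given $\tau$. This proves the first claim.

For the second, she computes the key of $A$ from $V'_A$. The result equals the other group's key with exactly the probability that the two real keys agree. This rules out key agreement for $\xi<1/4$.
\end{proof}

\begin{remark}\label{rem:fold}
A protocol can itself be regarded as a channel, whose messages are the inputs and whose leakage is the eavesdropper's view. The first paragraph of the proof shows that a protocol over $g$-keyless channels is a $g$-keyless channel. Also, since the shuffle gives key agreement~\cite{IKOS06}, keyless channels cannot securely implement it with arbitrarily small error.
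\end{remark}

\subsection{A keyless Gaussian mechanism}\label{sec:sum}

We begin with summation, where the construction is simple (Figure~\ref{fig:sum}). Gaussian noise can be split between two sides~\cite{DKMMN06}. The leakage lets the eavesdropper decide on the sides afterwards.

\boxfig{Channel $\Sum_{g,\sigma}$}{A keyless channel for summation.}{fig:sum}{
\textbf{Messages:} vectors $m_1,\dots,m_n\in\mathbb R^d$ of Euclidean norm at most $1$. Let $S=\sum_im_i$. All noise terms are independent.
\begin{enumerate}
\item Output $s=S+\calN(0,\sigma^2I)$.
\item Leak $z_0=S+\calN(0,\frac{\sigma^2}{2}I)$, and $z_i=m_i+\calN(0,\frac{\sigma^2}{8g}I)$ for every $i\in[n]$.
\end{enumerate}}

\begin{theorem}\label{thm:sum}
$\Sum_{g,\sigma}$ is $g$-keyless. Its R\'enyi divergences on neighbors equal those of the Gaussian mechanism with standard deviation $\sigma/\sqrt{8g+3}$. In particular, it is $(\eps,\delta)$-differentially private for $\sigma=12\sqrt{gL}/\eps$.
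\end{theorem}

\begin{proof}
Fix $A$ with $|A|\le g$, and let $S_A=\sum_{i\in A}m_i$. In $\Gamma_A$, Alice announces $a=S_A+\calN(0,\frac{\sigma^2}2I)$, Bob announces $b=S-S_A+\calN(0,\frac{\sigma^2}2I)$, and the output is $a+b$. The vectors $a+b$ and $a-b$ are independent Gaussians with covariance $\sigma^2I$ and means $S$ and $2S_A-S$. The simulator computes
\[
v=2\sum_{i\in A}z_i-z_0+\calN\Big(0,\tfrac{(g-|A|)\sigma^2}{2g}I\Big)
\]
and returns $\big(\frac{s+v}2,\frac{s-v}2\big)$. For fixed messages, $v$ is independent of $s$ and is Gaussian with mean $2S_A-S$ and covariance $\sigma^2I$. So the simulation is exact.

Adding $u$ to $m_i$ shifts each of $s,z_0,z_i$ by $u$ and changes nothing else. Hence $D_\lambda=\lambda\|u\|^2(1+2+8g)/(2\sigma^2)\le22g\lambda/\sigma^2$. For the stated $\sigma$ this gives $D_{\lambda^*}\le66\eps/144$, and~\eqref{eq:renyi} applies.
\end{proof}

\subsection{A keyless exponential mechanism}\label{sec:select}

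Now every party scores the candidates in a finite set $\calY$, and we want a candidate with high total score. Two sides can sample from the exponential mechanism by rejection: Bob proposes candidates according to his scores, and Alice accepts according to hers. The eavesdropper must produce the rejected proposals. Their distribution depends on the set $A$, and their number depends on a ratio of normalizing constants that she does not know. We show that thinning a list of geometric length solves both problems at once. The channel is described in Figure~\ref{fig:select}.

\boxfig{Channel $\Select_{g,\theta}$}{A keyless channel for selection.}{fig:select}{
\textbf{Parameters:} $0<\theta\le1/2$ and $\eta=\theta/(8g)$.

\textbf{Messages:} score functions $u_1,\dots,u_n:\calY\to[0,1]$. Let $u=\sum_iu_i$, and let $p$ be the distribution on $\calY$ with $p(y)\propto e^{\eta u(y)}$.
\begin{enumerate}
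\item Output $s\sim p$.
\item Sample $K\ge0$ with $\Pr[K=k]=2^{-(k+1)}$, and sample $y_1,\dots,y_K\sim p$ independently.
\item For every $\ell\in[K]$ and $i\in[n]$, independently sample $b_{\ell,i}\in\{-1,1\}$ with expectation $-4g\,(1-e^{-\eta u_i(y_\ell)})$, which lies in $[-\theta/2,0]$.
\item Leak $K$ and the records $(y_\ell,b_{\ell,1},\dots,b_{\ell,n})$ for $\ell\in[K]$.
\end{enumerate}}

\begin{theorem}\label{thm:select}
The channel $\Select_{g,\theta}$ has the following properties.
\begin{enumerate}
\item It is $g$-keyless.
\item $\E[u(s)]\ge\max_yu(y)-\ln|\calY|/\eta$.
\item Consider a protocol that consists of $T\ge1$ calls, where the scores of each party are determined by its input and the earlier outputs. It is $(\eps,\delta)$-differentially private if
\begin{equation}\label{eq:theta}
\theta=\frac{\eps}{6\,(L+\sqrt{TL})}.
\end{equation}
\end{enumerate}
\end{theorem}

We first prove keylessness, and then bound the privacy loss of one call.

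\begin{lemma}\label{lem:selkeyless}
$\Select_{g,\theta}$ is $g$-keyless.
\end{lemma}

\begin{proof}
Fix $A$ with $|A|\le g$, and fix the messages. Let $q$ be the distribution with $q(y)\propto\exp(\eta\sum_{i\notin A}u_i(y))$, and define
\[
a(y)=\tfrac23\exp\Big(\eta\sum_{i\in A}u_i(y)\Big),\qquad \bar a=\sum_yq(y)a(y).
\]
Since $\eta g\le1/16$, we have $2/3\le a(y)<1$. Note that $p(y)=q(y)a(y)/\bar a$.

\emph{The protocol $\Gamma_A$.} Bob announces a sample $y\sim q$, and Alice publicly accepts it with probability $a(y)$. They repeat this until she accepts, and the accepted candidate is the output. The probability of rejecting $r_1,\dots,r_k$ and then accepting $s$ is
\begin{equation}\label{eq:reject}
q(s)a(s)\prod_{j=1}^kq(r_j)\big(1-a(r_j)\big).
\end{equation}

\emph{The simulator.} Independently for each $\ell\in[K]$, it keeps $y_\ell$ with probability
\[
\frac32\prod_{i\in A}\Big(1+\frac{b_{\ell,i}}{4g}\Big)-1.
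\]
The product lies in $[3/4,e^{1/4}]$, so this is a number in $[0,1]$. The simulator presents the kept candidates, in order, as the rejected proposals, and presents $s$ as the accepted one.

Given $y_\ell=y$, the factors of the product are independent with expectations $e^{-\eta u_i(y)}$. So $y_\ell$ is kept with probability $\phi(y)=1/a(y)-1$. The overall probability of keeping a record is
\[
\bar\phi=\sum_yp(y)\phi(y)=1/\bar a-1.
\]
We may generate the list step by step. A step ends the list with probability $1/2$, adds a kept candidate $y$ with probability $p(y)\phi(y)/2$, and adds a discarded record with probability $(1-\bar\phi)/2$. A run of discarded records of arbitrary length has total weight
\[
\sum_{j\ge0}\Big(\frac{1-\bar\phi}2\Big)^j=\frac2{1+\bar\phi}=2\bar a.
\]
A list with $k$ kept candidates contains $k+1$ such runs, and the list is independent of $s$. Therefore the probability that the simulator returns $(r_1,\dots,r_k,s)$ is
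\[
p(s)\cdot\frac12\,(2\bar a)^{k+1}\prod_{j=1}^k\frac{p(r_j)\phi(r_j)}2
=\bar a\,p(s)\prod_{j=1}^k\bar a\,p(r_j)\phi(r_j).
\]
Since $\bar ap=qa$ and $a\phi=1-a$, this equals~\eqref{eq:reject}.
\end{proof}

\begin{lemma}\label{lem:selprivate}
For $1<\lambda\le1/(2\theta)$, the distributions of $(s,z)$ on neighboring messages satisfy $D_\lambda\le\frac32\lambda\theta^2$.
\end{lemma}

\begin{proof}
Suppose $u_i$ changes. Each $p(y)$ changes by a factor of at most $e^{2\eta}\le e^{\theta/4}$. Given $y_\ell$, the only affected bit of record $\ell$ is $b_{\ell,i}$. Its expectation stays in $[-\theta/2,0]$, so its probabilities change by a factor of at most $1/(1-\theta/2)\le e^{2\theta/3}$. Thus $s$ and each of the records are $(\theta,0)$-differentially private.

The distribution of $K$ does not depend on the messages, and given $K$ these $K+1$ objects are independent. Put $t=\lambda(\lambda-1)\theta^2/2\le1/8$. By Fact~\ref{fact:renyi},
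\[
e^{(\lambda-1)D_\lambda}\le\E\big[e^{(K+1)t}\big]=\frac{e^t}{2-e^t}\le e^{3t}.
\]
The last inequality holds because the concave function $2-e^t-e^{-2t}$ is nonnegative at $0$ and at $1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Item~1 is Lemma~\ref{lem:selkeyless}. For Item~2, the entropy of $p$ satisfies
\[
\ln|\calY|\ge H(p)=\ln\sum_ye^{\eta u(y)}-\eta\E[u(s)]\ge\eta\big(\max_yu(y)-\E[u(s)]\big).
\]
For Item~3, given the earlier outputs, neighboring inputs lead to neighboring messages. By~\eqref{eq:theta} we have $\lambda^*\le3L/\eps\le1/(2\theta)$. Lemma~\ref{lem:selprivate} and composition give $D_{\lambda^*}\le\frac32T\lambda^*\theta^2\le\eps/8$ for the eavesdropper's view, so~\eqref{eq:renyi} applies. The views of the other parties add only their inputs, which are the same in both executions.
\end{proof}

\begin{corollary}
Every finite class $\calH$ of at least two Boolean functions can be agnostically learned with expected excess error $\alpha$ and $(\eps,\delta)$-differential privacy, by one call to a keyless channel with $n=O\big(\log|\calH|\cdot(1/\alpha^2+L/(\alpha\eps))\big)$ parties.
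\end{corollary}

\begin{proof}
Each party gives score $1$ to the hypotheses that label its example correctly, and $0$ to the rest. By Theorem~\ref{thm:select} with $g=T=1$, the expected excess empirical error is $O(L\log|\calH|/(\eps n))$. The largest gap between empirical and true error has expectation $O(\sqrt{\log|\calH|/n})$.
\end{proof}

\section{Universality for Statistical Tasks}\label{sec:universal}

In this section we show that $\Select$ suffices for every private analysis of i.i.d.\ samples from a finite domain $\calX$, where $|\calX|\ge2$.

\begin{theorem}\label{thm:universal}
There is a constant $C$ such that the following holds. Let $0<\alpha\le1$, and let $\calA$ be a $(1,\delta_0)$-differentially private algorithm on $\calX^k$, where $\delta_0=\alpha^2/(1024k)$. For every $g\ge1$ and
\[
n\ge C\cdot\frac{g\,k^4\,(\ln|\calX|)^{3/2}\,L}{\alpha^4\,\eps},
\]
there is an $(\eps,\delta)$-differentially private $n$-party protocol over the $g$-keyless channel $\Select_{g,\theta}$, for a suitable $\theta$, with the following property. For every distribution $\calD$ on $\calX$, its output on inputs drawn from $\calD^n$ is within statistical distance $\alpha$ of $\calA(\calD^k)$.
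\end{theorem}

The protocol publishes a synthetic distribution that agrees with the data on a family of linear queries, and runs $\calA$ on samples from it. For $f:\calX\to[0,1]$ and a distribution $\mu$, write $f(\mu)=\E_{x\sim\mu}f(x)$. A family $\calF$ of such functions is \emph{symmetric} if it is closed under $f\mapsto1-f$. Let $\|\mu-\mu'\|_\calF=\max_{f\in\calF}|f(\mu)-f(\mu')|$.

\subsection{Releasing linear queries}

We use a version of private multiplicative weights~\cite{HR10,HLM12} that accesses the data only through selection (Figure~\ref{fig:release}).

\boxfig{Protocol \textsc{Release}}{Query release over a keyless channel.}{fig:release}{
\textbf{Inputs:} $P_i$ holds $x_i\in\calX$. A finite symmetric family $\calF$ and an accuracy $0<\gamma\le1$ are public.

Let $T=\lceil2\ln|\calX|/\gamma^2\rceil$ and $\nu=\sqrt{8\ln|\calX|/T}$. Let $\theta$ be as in~\eqref{eq:theta}, and let $\mu_1$ be uniform on $\calX$.
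\begin{enumerate}
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Call $\Select_{g,\theta}$ with candidates $\calF$ and scores $u_i(f)=(1+f(x_i)-f(\mu_t))/2$. Let $f_t$ be the output.
\item Set $\mu_{t+1}(x)\propto\mu_t(x)\,e^{\nu f_t(x)}$.
\end{enumerate}
\item Output $\mu=\frac1T\sum_{t=1}^T\mu_t$.
\end{enumerate}}

\begin{lemma}\label{lem:release}
Protocol \textsc{Release} is $(\eps,\delta)$-differentially private. If $n\ge192\,g\,(L+\sqrt{TL})\ln|\calF|/(\gamma\eps)$, then for every input vector, with empirical distribution $\hat\calD$, we have $\E\|\hat\calD-\mu\|_\calF\le\gamma$.
\end{lemma}

\begin{proof}
Privacy follows from Theorem~\ref{thm:select}. Let $\Delta_t(f)=f(\hat\calD)-f(\mu_t)$. The regret bound for exponential weights~\cite[Theorem 2.2]{CL06} states that $\sum_t(f_t(x)-f_t(\mu_t))\le\sqrt{T\ln|\calX|/2}$ for every $x$ and every sequence $f_1,\dots,f_T$. Averaging over $x\sim\hat\calD$ gives $\frac1T\sum_t\Delta_t(f_t)\le\gamma/2$.

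The total score of $f$ in call $t$ is $n(1+\Delta_t(f))/2$. By Theorem~\ref{thm:select} and the bound on $n$,
\[
\E\Big[\max_f\Delta_t(f)-\Delta_t(f_t)\Big]\le\frac{2\ln|\calF|}{\eta n}\le\frac\gamma2.
\]
Finally, since $\calF$ is symmetric, $\|\hat\calD-\mu\|_\calF=\max_f\frac1T\sum_t\Delta_t(f)\le\frac1T\sum_t\max_f\Delta_t(f)$.
\end{proof}

\subsection{From linear queries to arbitrary private algorithms}

The next lemma shows that the output distribution of a private algorithm is governed by a bounded number of linear queries, whatever the size of its range.

\begin{lemma}\label{lem:queries}
For $\calA$ and $\alpha$ as in Theorem~\ref{thm:universal}, there is a symmetric family $\calF$ with $\ln|\calF|=O(k^2\ln|\calX|/\alpha^2)$ such that for all distributions $\calD,\calD'$ on $\calX$,
\[
\SD\big(\calA(\calD^k),\calA(\calD'^k)\big)\le\alpha/2+k\,\|\calD-\calD'\|_\calF.
\]
\end{lemma}

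\begin{proof}
Let $m=\lceil1536k^2/\alpha^2\rceil$. For $x\in\calX^m$, let $M(x)$ be the output distribution of $\calA$ on the entries of $x$ at a uniformly random sequence of $k$ distinct indices. The average of $M(x)$ over $x\sim\calD^m$ is $\calA(\calD^k)$.

Fix an index $i$. Let $Q$ be the output distribution conditioned on the sequence avoiding $i$, and $Q'$ the one conditioned on its containing $i$. Then $M(x)=(1-\frac km)Q+\frac kmQ'$, and $Q$ does not depend on $x_i$. In a uniform sequence that contains $i$, replacing $i$ by a uniform unused index gives a uniform sequence that avoids $i$. This changes at most one input of $\calA$, so $Q'\approx_{1,\delta_0}Q$. By Lemma~\ref{lem:indep}, for every $\calD$ there is $x_\calD\in\calX^m$ with
\begin{equation}\label{eq:cover}
\SD\big(M(x_\calD),\calA(\calD^k)\big)\le\sqrt{12k^2/m+8k\delta_0}\le\alpha/8.
\end{equation}

Following Yatracos~\cite{Yat85}, for each pair $x,x'\in\calX^m$ fix an event $E_{x,x'}$ that attains $\SD(M(x),M(x'))$. For each such event $E$, each $j\in[k]$, and each $v\in\calX^k$, put in $\calF$ the function
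\[
f_{E,j,v}(w)=\Pr[\calA(v_1,\dots,v_{j-1},w,v_{j+1},\dots,v_k)\in E]
\]
and the function $1-f_{E,j,v}$. Then $|\calF|\le2k|\calX|^{2m+k}$.

Given $\calD$ and $\calD'$, let $E$ be the event of the pair $x_\calD,x_{\calD'}$. Applying~\eqref{eq:cover} four times,
\[
\SD\big(\calA(\calD^k),\calA(\calD'^k)\big)\le\alpha/2+\big|\Pr[\calA(\calD^k)\in E]-\Pr[\calA(\calD'^k)\in E]\big|.
\]
Now switch the $k$ samples from $\calD$ to $\calD'$ one at a time. The change in the probability of $E$ at step $j$ is an average over $v$ of $f_{E,j,v}(\calD')-f_{E,j,v}(\calD)$. Its absolute value is thus at most $\|\calD-\calD'\|_\calF$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Run \textsc{Release} with the family of Lemma~\ref{lem:queries} and $\gamma=\alpha/(4k)$. Then output $\calA$ applied to $k$ independent samples from $\mu$. The last step is post-processing, so the protocol is private.

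Both $T$ and $\ln|\calF|$ are $O(k^2\ln|\calX|/\alpha^2)$. For large enough $C$, Lemma~\ref{lem:release} therefore gives $\E\|\hat\calD-\mu\|_\calF\le\gamma$. Hoeffding's maximal inequality gives $\E\|\calD-\hat\calD\|_\calF\le\sqrt{\ln|\calF|/(2n)}\le\gamma$. By convexity and Lemma~\ref{lem:queries}, the distance between the output and $\calA(\calD^k)$ is at most
\[
\E_\mu\SD\big(\calA(\mu^k),\calA(\calD^k)\big)\le\alpha/2+2k\gamma=\alpha.\qedhere
\]
\end{proof}

By Remark~\ref{rem:fold}, the whole protocol can also be packaged as a single call to a $g$-keyless channel that depends on $\calA$.

\section{When Differential Privacy Implies Key Agreement}\label{sec:converse}

Our constructions use leakage, lose accuracy as $g$ grows, and need more parties for larger domains. In this section we show that none of this can be avoided altogether. The first point is a routine consequence of Theorem~\ref{thm:wiretap}, which we include for completeness.

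\begin{proposition}\label{prop:noleak}
Consider a channel with finitely many messages and outputs and no leakage, over which no two parties can agree on a key. Every $(1,1/10)$-differentially private protocol over it estimates the sum of $n$ uniform input bits with mean squared error at least $n/10$.
\end{proposition}

\begin{proof}
Let the messages be independent and uniform. Suppose $I(m_i;m_j\mid s,m_{<j})>0$ for some $j<i$. If the first $j-1$ parties announce their messages, Theorem~\ref{thm:wiretap} applies to $U=m_i$, $W=(s,m_{<j})$, and $V=(W,m_j)$, a contradiction. By the chain rule, the messages are therefore independent given $s$. So $\Pr[s\mid m]$ is a product of functions of the pairs $(s,m_i)$.

It follows that in any protocol, independent inputs remain independent given the transcript $\tau$. The mean squared error is thus at least $\sum_i\E\Var(x_i\mid\tau)$. By privacy, every guess of $x_i$ errs with probability at least $0.9/(1+e)>1/5$, so each term is at least $1/10$.
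\end{proof}

\subsection{A threshold for counting}

We say that a channel with messages in $\{0,1\}$ \emph{counts with error $\Delta$} if $\Pr[|s-\sum_im_i|\le\Delta]\ge0.99$ for all messages. Theorem~\ref{thm:sum} gives a $g$-keyless channel with $\Delta=O(\sqrt{gL}/\eps)$.

\begin{theorem}\label{thm:groups}
There is a constant $C$ such that the following holds for $n\ge g\ge C/\eps^2$ and $\delta\le\eps/(40\sqrt g)$. If an $(\eps,\delta)$-differentially private channel counts with error $\sqrt g/(160\eps)$, then some two groups of total size $g$ can agree on a key over it.
\end{theorem}

\begin{proof}
We imitate the key exchange of~\cite{IKOS06,BHNS20}, which relies on the fact that the sum of two different bits does not reveal which is which.

Let $\beta=1/(20\eps\sqrt g)$ and $N=\beta g/2=\sqrt g/(40\eps)$. For large $C$ we have $\beta\le1$ and $N\ge3200$. Choose $r\in\{0,1\}^g$ uniformly, and let $A=\{i\in[g]:r_i=1\}$ and $B=[g]\setminus A$. The groups choose uniform bits $a$ and $b$, respectively. Each member of a group independently sends its group's bit with probability $\beta$, and sends $0$ otherwise. All other parties send $0$.

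Given $a$ and $b$, and averaging over $r$, the sum of the messages is binomial with mean $N(a+b)$ and variance at most $2N$. By Chebyshev's inequality, it deviates from its mean by $N/4$ or more with probability at most $32/N\le0.01$. The channel's error exceeds $N/4$ with probability at most $0.01$. So group $B$ can compute the bit $V=\mathbf 1[s\ge N(b+1/2)]$, which equals $a$ with probability at least $0.98$. By Fano's inequality, and since $r$ is independent of $a$,
\[
I(a;V\mid r)\ge I(a;V)\ge0.85\ln2.
\]

Let $M(r)$ be the distribution of $(s,z)$ when $(a,b)=(1,0)$. When $(a,b)=(0,1)$ the distribution is $M(\bar r)$, where $\bar r$ is the complement of $r$. Lemma~\ref{lem:indep} applies to $M$, with $Q$ and $Q'$ obtained by fixing $m_i=0$ and $m_i=r_i$, respectively. Since both $r$ and $\bar r$ are uniform,
\[
\E_r\SD(M(r),M(\bar r))\le2\sqrt{12g\beta^2\eps^2+8g\beta\delta}\le2\sqrt{0.03+0.01}=0.4.
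\]
The bit $a\oplus b$ is independent of $(a,r)$, so by~\eqref{eq:info},
\[
I(a;s,z\mid r)\le I(a;s,z\mid r,a\oplus b)\le\tfrac12\ln2+\tfrac12\cdot0.4\ln2=0.7\ln2.
\]
Hence $I(a;V)>I(a;s,z)$ for some fixed value of $r$, and Theorem~\ref{thm:wiretap} applies.
\end{proof}

\subsection{The orthogonality problem}

Let $d$ be even, and equip $\calX=\mathbb F_2^d$ with the symplectic form $\ip{x,y}=\sum_{j=1}^{d/2}(x_jy_{j+d/2}+x_{j+d/2}y_j)$.

\begin{definition}[The orthogonality problem]
The inputs are drawn i.i.d.\ from a distribution $\calD$ on $\calX$. With probability at least $0.9$, the output must be $0$ if $\calD$ is uniform, and $1$ if $\ip{x,y}=0$ for all $x,y$ in the support of $\calD$. There is no requirement for other distributions.
\end{definition}

A curator solves this problem with $O(1)$ samples and $(1,0)$-differential privacy: it pairs up the samples and applies randomized response to the value of the form on each pair. By Theorem~\ref{thm:universal}, $O(d^{3/2}L/\eps)$ parties solve it over a keyless channel.

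\begin{theorem}\label{thm:orth}
Let $2\le n\le d/64$ and $\delta\le10^{-7}n^{-8}$. If a $(1,\delta)$-differentially private $n$-party protocol over some collection of channels solves the orthogonality problem, then some two parties can agree on a key over these channels.
\end{theorem}

\begin{proof}
The plan is as follows. We find two parties such that the output is correlated with the value $\ip{x,y}$ of the form on their inputs. The first party uses this value as a one-time pad, with $y$ public. The second party secretly uses $y$ as its input with a small probability $\beta$. It knows when it did so, and it gains information linear in $\beta$. Privacy hides this choice from the eavesdropper, whose information is essentially quadratic in $\beta$.

We regard the protocol as a $(1,\delta)$-differentially private channel with output $s\in\{0,1\}$ (Remark~\ref{rem:fold}). Put $\gamma=1/n^2$ and $\zeta=2^{n-d/2}\le2^{-31n}$. Then $\delta,\zeta\le10^{-7}\gamma^4$.

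\paragraph{Finding the two parties.}
Let $G$ be a symmetric $n\times n$ matrix over $\mathbb F_2$ with zero diagonal. Let $\calU_G$ be uniform over the linearly independent tuples $(x_1,\dots,x_n)$ with $\ip{x_i,x_j}=G_{ij}$ for all $i,j$. Such tuples exist, because given the earlier vectors, the equations for $x_i$ have $2^{d-i+1}>2^{i-1}$ solutions. Let $p(G)=\Pr[s=1]$ on inputs from $\calU_G$.

Uniform inputs are linearly independent except with probability $2^{n-d}$. Conditioned on this, their distribution is a mixture of the $\calU_G$. So $p(G)\le0.2$ for some $G$.

Next, choose a uniform $(d/2)$-dimensional subspace on which the form vanishes, and draw the inputs i.i.d.\ uniformly from it. They are linearly independent except with probability $\zeta$, and their distribution is invariant under the symplectic group. By Witt's theorem~\cite{Art57}, every form-preserving linear bijection between two subspaces extends to an element of this group. So the group is transitive on the support of $\calU_0$, and conditioned on independence the inputs are distributed as $\calU_0$. Hence $p(0)\ge0.8$.

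Changing one symmetric pair of entries at a time, we find $G^0,G^1$ that differ in one pair and satisfy $|p(G^0)-p(G^1)|\ge0.6/\binom n2\ge\gamma$. After renaming, they differ in the pair $\{1,2\}$, with $G^0_{12}=0$ and $G^1_{12}=1$.

Let $w=(x_3,\dots,x_n)$ be uniform over the linearly independent tuples consistent with $G^0$. For $i=1,2$, let $S_i=\{v:\ip{v,x_j}=G^0_{ij}\text{ for all }j\ge3\}$, a set of size $2^{d-n+2}$. Given $w$, let $x\in S_1$ and $y\in S_2$ be uniform and independent. For every $w$ and every $f:S_1\to[-1,1]$, the Cauchy--Schwarz inequality and Parseval's identity give
\begin{equation}\label{eq:parseval}
\E_y\Big|\E_x(-1)^{\ip{x,y}}f(x)\Big|\le\sqrt{\frac{2^d}{|S_1||S_2|}}\le\zeta.
\end{equation}
The tuple $(x,y,w)$ is uniform on its support, and it is linearly dependent with probability at most $2^{2n-d}\le\zeta$. For $j\in\{0,1\}$, consider the event that it is independent and $\ip{x,y}=j$. By~\eqref{eq:parseval} with $f=1$, this event has probability within $2\zeta$ of $1/2$. Conditioned on it, the tuple is distributed as $\calU_{G^j}$. So on input $(x,y,w)$,
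\begin{equation}\label{eq:corr}
\Big|\E\big[(-1)^{\ip{x,y}}s\big]\Big|\ge\gamma/2-5\zeta\ge\gamma/4.
\end{equation}

\paragraph{The protocol.}
Let $\beta=\gamma^2/2304$. Party $P_2$ samples and announces $w$ and $y$. Party $P_1$ samples $x$ and a uniform bit $U$, and announces $c=U\oplus\ip{x,y}$. Party $P_2$ privately samples a bit $b$ that equals $1$ with probability $\beta$. The channel is called on $(x,\,b\cdot y,\,w)$. Party $P_2$ knows $V=(b,c,s)$, and the eavesdropper sees $W=(w,y,c,s,z)$.

\paragraph{The information of $P_2$.}
Condition on $b=1$. The probabilities of the event $\{c=0,\,s=1\}$ given $U=0$ and given $U=1$ differ by the left side of~\eqref{eq:corr}. Since $b$ is independent of $U$, Inequality~\eqref{eq:info} gives
\[
I(U;V)\ge\beta\cdot I(U;c,s\mid b=1)\ge\beta\gamma^2/32.
\]

\paragraph{The information of the eavesdropper.}
Let $Q_u$ be the distribution of $W$ given $U=u$ and $b=0$, and let $Q'_u$ be the one given $U=u$ and $b=1$. The bit $b$ affects only the message of $P_2$, so $Q'_u\approx_{1,\delta}Q_u$. Given only $U=u$, the distribution of $W$ is $R_u=(1-\beta)Q_u+\beta Q'_u$. By Lemma~\ref{lem:mix}, $h(R_u,Q_u)^2\le6\beta^2+4\beta\delta$.

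To compare $Q_0$ and $Q_1$, let $\pi_{x,w}$ be the density of $(s,z)$ on input $(x,0,w)$, with respect to a common measure. Summing over the two values of $c$,
\[
\SD(Q_0,Q_1)=\E_{w,y}\int\Big|\E_x(-1)^{\ip{x,y}}\pi_{x,w}\Big|.
\]
By privacy, $\pi_{x,w}$ is the sum of $\min\{\pi_{x,w},e\,\pi_{0,w}\}$ and a nonnegative function of integral at most $\delta$. Applying~\eqref{eq:parseval} to the first summand at each point $(s,z)$ gives $\SD(Q_0,Q_1)\le3\zeta+\delta$. By~\eqref{eq:info} and the triangle inequality for $h$,
\[
I(U;W)\le3\big(h(R_0,Q_0)^2+h(Q_0,Q_1)^2+h(Q_1,R_1)^2\big)\le36\beta^2+30\delta+18\zeta.
\]
Since $36\beta^2=\beta\gamma^2/64$, we conclude that
\[
I(U;V)-I(U;W)\ge\frac{\gamma^4}{147456}-48\cdot10^{-7}\gamma^4>0.
\]
By Theorem~\ref{thm:wiretap}, parties $P_1$ and $P_2$ can agree on a key.
\end{proof}

\appendix

\section{Proofs of the Sub-sampling Lemmas}\label{app:lemmas}

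\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Let $q,q'$ be densities of $Q,Q'$, and let $r=(1-\beta)q+\beta q'$. The function $v=(q'-e^\eps q)_++(q-e^\eps q')_+$ has integral at most $2\delta$, and $|q'-q|\le(e^\eps-1)q+v$. So we can write $|r-q|=a+b$ with $0\le a\le\beta(e^\eps-1)q$ and $0\le b\le\beta v$. Since $b\le r+q$, wherever $r+q>0$ we have
\[
(\sqrt r-\sqrt q)^2\le\frac{(a+b)^2}{r+q}\le\frac{2a^2+2b^2}{r+q}\le2\beta^2(e^\eps-1)^2q+2\beta v.
\]
Integrate, and use $2(e^\eps-1)^2\le6\eps^2$ for $\eps\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
Fix a measure that dominates the finitely many distributions involved. Let $\psi(x)$ be the square root of the density of $M(x)$. Let $\psi_i(x)$ be the square root of the density of the distribution $Q$ associated with $i$ and $x$.

The Efron--Stein inequality~\cite[Theorem 3.1]{BLM13} states that $\Var F(X)\le\sum_i\E(F(X)-F_i(X))^2$ whenever each $F_i$ does not depend on $X_i$. Apply it at each point of the output space and integrate. For an independent copy $X'$ of $X$, Lemma~\ref{lem:mix} then gives
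\[
\E\|\psi(X)-\psi(X')\|_2^2\le2\sum_{i=1}^m\E\|\psi(X)-\psi_i(X)\|_2^2\le12m\beta^2\eps^2+8m\beta\delta.
\]
By convexity, $\E\SD(M(X),\bar M)\le\E\SD(M(X),M(X'))\le\E\|\psi(X)-\psi(X')\|_2$. Jensen's inequality completes the proof.
\end{proof}

\end{document}
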